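# A single inequality behind the duality of satisficing measures and risk measures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Brown and Sim represent satisficing measures by nondecreasing families of risk measures, with quasi-concave and coherent satisficing measures corresponding to convex and coherent families. We give one short, self-contained proof of all three statements. Four of the six satisficing axioms are instances of a single inequality, so it suffices to transfer that inequality once in each direction. The state space is arbitrary and positions may be unbounded. Our statement makes two conventions explicit: risk may be infinite on unbounded positions, and it must be nonpositive on sure gains and positive on sure losses. We show that neither convention can be dropped. On a finite state space, they reduce to the real-valued, normalized risk measures used in the original proof.

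**Keywords:** satisficing, aspiration levels, acceptability indices, convex risk measures, coherent risk measures.

## 1 Introduction

In Simon's [13] account of choice, an outcome is judged by whether it reaches an aspiration level. Brown and Sim [4] turn this idea into axioms for ranking uncertain payoffs. Their main theorem says that the resulting *satisficing measures* are the functions of the form

$$\rho(X)=\sup\{k:\mu_k(X)\le 0\},$$

where the $\mu_k$ are risk measures that become more demanding as $k$ grows. A second theorem matches diversification and scale invariance of $\rho$ with convexity and positive homogeneity of the $\mu_k$. Our goal is a simpler proof of these results, which are Theorems 1 and 2 of [4]. All references to [4] are to the June 2007 version.

Related representations are due to Cherny and Madan [6], Brown, De Giorgi and Sim [3], Rosazza Gianin and Sgarra [12], and Drapeau and Kupper [7]. The direct proofs, such as those of Brown and Sim and of Biagini and Bion-Nadal [2, Section 3], define $\mu_k$ as a capital requirement and verify the axioms one at a time.

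The shortest comparable argument we know is Righi's [11, Theorem 3.3 and Remark 3.5], for star-shaped indices on $L^\infty$ with the Fatou property. It passes through acceptance sets and takes the step from sets to risk measures from Castagnoli et al. [5]. Hitaj et al. [9, Theorem 1] use the simple family $\mu_k=k-\rho$. That family is not translation invariant, so it does not give the theorem considered here.

Our contributions are the following.

1. We observe that attainment content, monotonicity, quasi-concavity and scale invariance are one inequality with four choices of weights, and that the same holds for their counterparts for risk measures. Eight implications thereby reduce to two, each a short computation. The convex and coherent cases then need no argument of their own. The proof uses no theory of acceptance sets and no outside result.

2. We identify the conventions that the theorem requires on general spaces, and show that they cost no generality.

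Several ingredients are borrowed. The formula for $\mu_k$, and the fact that its infimum is attained, are from [4]. The resulting equivalence (3) is the familiar relation between a distribution function and its quantiles, and a form of it is used in [11]. Our computation extends the usual proof that a convex acceptance set gives a convex capital requirement [2, 4, 8]. Combining axioms into an inequality for weighted sums is also an established device in the theory of lower previsions; see Walley [14] and Pelessoni and Vicig [10]. What we add is its use to prove the whole duality at once.

Section 2 gives the definitions and the common inequality. Section 3 states the theorems and discusses their scope. The proof is in the Appendix.

## 2 Defining the two classes of measures

Let $\mathcal X$ be a set of real random variables on $\Omega$ that contains $0$ and is closed under adding constants. Each $X\in\mathcal X$ is a payoff in excess of the aspiration level, and inequalities between positions hold state by state. When an axiom mentions convex combinations or positive multiples, $\mathcal X$ is understood to be closed under them. Fix $\bar\rho\in\{1,\infty\}$.

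**Definition 1** ([4]). A function $\rho:\mathcal X\to[0,\bar\rho]$ is a *satisficing measure* if it has the following properties.

1. *Attainment content:* $\rho(X)=\bar\rho$ whenever $X\ge0$.
2. *Non-attainment apathy:* $\rho(X)=0$ whenever $X<0$.
3. *Monotonicity:* $\rho(X)\ge\rho(Y)$ whenever $X\ge Y$.
4. *Gain continuity:* $\rho(X+a)\to\rho(X)$ as $a\downarrow0$.

It is *quasi-concave* if $\rho(tX+(1-t)Y)\ge\min\{\rho(X),\rho(Y)\}$ for $0<t<1$. It is *coherent* if it is also *scale invariant*, that is, $\rho(tX)=\rho(X)$ for $t>0$.

**Definition 2** (cf. [1, 8]). A function $\mu:\mathcal X\to[-\infty,\infty]$ is a *risk measure* if it has the following properties.

1. *Monotonicity:* $\mu(X)\le\mu(Y)$ whenever $X\ge Y$.
2. *Translation invariance:* $\mu(X+c)=\mu(X)-c$ for $c\in\mathbb R$.

It is *convex* if $\mu(tX+(1-t)Y)\le t\mu(X)+(1-t)\mu(Y)$ for $0<t<1$. It is *coherent* if it is also *positively homogeneous*, that is, $\mu(tX)=t\mu(X)$ for $t>0$. We call it *calibrated* if

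$$X\ge0\ \Rightarrow\ \mu(X)\le0,\qquad\qquad X<0\ \Rightarrow\ \mu(X)>0.$$

Calibration plays the role of the normalization $\mu(0)=0$, and Section 3.2 compares the two. For infinite values we use the standard convention of convex analysis: given weights $\lambda_i>0$, the inequality $\mu(Z)\le\sum_i\lambda_i\mu(X_i)$ means that $\mu(Z)\le\sum_i\lambda_ia_i$ for all real $a_i\ge\mu(X_i)$.

### 2.1 Four axioms as one inequality

For a list $\lambda=(\lambda_1,\dots,\lambda_n)$ of positive weights, consider the following conditions, required for all $Z,X_1,\dots,X_n\in\mathcal X$:

$$Z\ge\sum_i\lambda_iX_i\quad\Longrightarrow\quad\rho(Z)\ge\min_i\rho(X_i),\tag{$S_\lambda$}$$

$$Z\ge\sum_i\lambda_iX_i\quad\Longrightarrow\quad\mu(Z)\le\sum_i\lambda_i\mu(X_i).\tag{$R_\lambda$}$$

The list may be empty, in which case the sums are $0$ and the minimum is $\bar\rho$. Particular weights give the axioms above.

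| Weights $\lambda$ | Meaning of $(S_\lambda)$ | Meaning of $(R_\lambda)$ |
|---|---|---|
| empty list | attainment content | $Z\ge0\Rightarrow\mu(Z)\le0$ |
| $(1)$ | monotonicity | monotonicity |
| $(t,1-t)$ for all $0<t<1$ | quasi-concavity | convexity |
| $(t)$ for all $t>0$ | scale invariance | positive homogeneity |

*Table 1: The axioms as choices of weights. The last two rows apply to monotone $\rho$ and $\mu$.*

The first two rows restate the definitions. In the last two, monotonicity reduces the conditions to the case $Z=\sum_i\lambda_iX_i$. The third row is then again the definition. The fourth reads $\rho(tX)\ge\rho(X)$ and $\mu(tX)\le t\mu(X)$, and replacing $(t,X)$ by $(1/t,tX)$ turns both into equalities.

## 3 The dual representation

The model case is the success probability $\rho(X)=\mathbb P\{X\ge0\}$. The least cash that raises this probability to $k$ is a value-at-risk of $X$. The same construction works for every satisficing measure.

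**Theorem 1** (Brown and Sim). *A function $\rho:\mathcal X\to[0,\bar\rho]$ is a satisficing measure if and only if there are calibrated risk measures $\mu_k$, $k\in(0,\bar\rho]$, nondecreasing in $k$, such that, with $\mu_0=-\infty$,*

$$\rho(X)=\sup\{k\in[0,\bar\rho]:\mu_k(X)\le0\}.\tag{1}$$

*One such family is*

$$\mu_k(X)=\inf\{a\in\mathbb R:\rho(X+a)\ge k\},\qquad\inf\emptyset=+\infty.\tag{2}$$

*Proof.* See Appendix. $\square$

### 3.1 The quasi-concave and coherent cases

Theorem 1 uses the first two rows of Table 1. Since its proof does not depend on the weights, the other two rows give the refinement.

**Theorem 2** (Brown and Sim). *For a satisficing measure $\rho$, the following are equivalent:*

*(a) $\rho$ is quasi-concave;*

*(b) the risk measures (2) are convex for all $k\in(0,\bar\rho]$;*

*(c) some family representing $\rho$ as in Theorem 1 consists of convex risk measures.*

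*The same equivalence holds with "coherent" in place of "quasi-concave" and "convex."*

*Proof.* See Appendix. $\square$

### 3.2 Scope of the statements

Theorem 1 of [4] is worded for real-valued risk measures and does not mention calibration. Its proof uses $\mu_k(0)=0$, and also uses that a position $X<0$ lies below some negative constant. We now check that our formulation contains the result proved there.

A calibrated risk measure satisfies

$$-\sup X\le\mu(X)\le-\inf X.$$

To see this, apply calibration to $X-c$ for real $c\le\inf X$ and for real $c>\sup X$. Hence $\mu(0)=0$, and $\mu$ is finite on bounded positions. For bounded positions we therefore obtain the "only if" part of [4] exactly as worded.

Conversely, $\mu(0)=0$ gives $\mu(X)\le0$ for $X\ge0$, and $\mu(X)\ge\epsilon$ for $X\le-\epsilon$. Thus normalization implies calibration whenever negative positions are bounded away from zero, as they are for finite $\Omega$. One may also read "$X<0$" as "$\sup X<0$" in both definitions. The proof is then unchanged, and calibration is equivalent to $\mu(0)=0$ on every $\Omega$.

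**Remark 1.** Calibration is forced. Suppose that any nondecreasing family of risk measures represents a satisficing measure through (1), and let $0<k<\bar\rho$. If $X\ge0$, then $k<\rho(X)$, so $\mu_k(X)\le0$. If $X<0$, then $k>\rho(X)$, so $\mu_k(X)>0$. The remaining member $\mu_{\bar\rho}$ has no effect on the supremum in (1).

Three examples show why the statements take the form they do.

**Example 1** (Normalization alone is insufficient). Let $\mathcal X$ be the bounded functions on $\Omega=\{1,2,\dots\}$, and put $\mu_k(X)=-\liminf_nX(n)$ for every $k>0$. These risk measures are real-valued, normalized and coherent. The position $X(n)=-1/n$ is negative in every state, yet (1) gives $\rho(X)=\bar\rho$. Non-attainment apathy fails.

**Example 2** (Infinite values are unavoidable). Let $\rho(X)=\bar\rho$ if $X\ge0$, and $\rho(X)=0$ otherwise. This is a satisficing measure. If $X$ is unbounded below, then $\rho(X+a)=0$ for every real $a$. Any representation (1) must then have $\mu_k(X)>a$ for every $a$ and every $k>0$, so $\mu_k(X)=+\infty$.

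**Example 3** ("Some" cannot become "every" in Theorem 2). Take $\mathcal X=\mathbb R^2$ and $\bar\rho=1$, and write $m=(x_1+x_2)/2$ and $d=|x_1-x_2|/2$. Let $\mu_k=-m$ for $0<k<1/2$, and $\mu_k=-m+d$ for $k\ge1/2$. This is a calibrated coherent family. Replacing $\mu_{1/2}$ by the risk measure $\min\{-m+d,\,1-m\}$ keeps the family calibrated and nondecreasing, and leaves (1) unchanged. The new member equals $\min\{|t|,1\}$ at $(t,-t)$, so it is not convex.

## Appendix

### Proof of Theorems 1 and 2

**From $\rho$ to the family.** Let $\rho$ be a satisficing measure and define $\mu_k$ by (2). The set in (2) is all of $\mathbb R$ for $k=0$, shrinks as $k$ grows, and shifts by $-c$ when $c$ is added to $X$. So $\mu_0=-\infty$, the family is nondecreasing, and each $\mu_k$ is translation invariant. The set is upward closed by monotonicity, and by gain continuity it contains its infimum when that is finite. Thus, for real $a$,

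$$\mu_k(X)\le a\iff\rho(X+a)\ge k.\tag{3}$$

Taking $a=0$ gives (1). Together with non-attainment apathy, it also gives $\mu_k(X)>0$ for $X<0$ and $k>0$.

Suppose $\rho$ satisfies $(S_\lambda)$. Let $Z\ge\sum_i\lambda_iX_i$ and take real numbers $a_i\ge\mu_k(X_i)$. Then $Z+\sum_i\lambda_ia_i\ge\sum_i\lambda_i(X_i+a_i)$, so $(S_\lambda)$ and (3) give

$$\rho\Big(Z+\sum_i\lambda_ia_i\Big)\ \ge\ \min_i\rho(X_i+a_i)\ \ge\ k.$$

By (3) again, $\mu_k(Z)\le\sum_i\lambda_ia_i$. Hence $\mu_k$ satisfies $(R_\lambda)$. By Table 1, this proves the "only if" part of Theorem 1, and (a) $\Rightarrow$ (b) in both versions of Theorem 2. Since the family (2) represents $\rho$, (b) $\Rightarrow$ (c) follows.

**From the family to $\rho$.** Let $\rho$ be given by (1), for any family as in Theorem 1. Non-attainment apathy holds because only $k=0$ is feasible in (1) when $X<0$. Since the family is nondecreasing,

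$$k<\rho(X)\ \Longrightarrow\ \mu_k(X)\le0\ \Longrightarrow\ k\le\rho(X).\tag{4}$$

Suppose every $\mu_k$ with $k>0$ satisfies $(R_\lambda)$, and let $Z\ge\sum_i\lambda_iX_i$. By (4) and $(R_\lambda)$,

$$0<k<\min_i\rho(X_i)\ \Longrightarrow\ \mu_k(X_i)\le0\text{ for all }i\ \Longrightarrow\ \mu_k(Z)\le0\ \Longrightarrow\ k\le\rho(Z).$$

Hence $\rho$ satisfies $(S_\lambda)$. By Table 1, this gives attainment content and monotonicity, and (c) $\Rightarrow$ (a) in both versions of Theorem 2.

Only gain continuity remains. By monotonicity, $\rho(X+a)$ decreases to a limit $L\ge\rho(X)$ as $a\downarrow0$. By (4) and translation invariance,

$$0<k<L\ \Longrightarrow\ \mu_k(X)\le a\text{ for all }a>0\ \Longrightarrow\ \mu_k(X)\le0\ \Longrightarrow\ k\le\rho(X).$$

Therefore $L=\rho(X)$. $\square$
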